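# Resilient Non-Linear Classification: How Many Tests It Takes to Halve the Damage of Attacks on Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyber-physical systems (CPS) increasingly act on classifiers whose training data an attacker may have altered. Park, Weimer and Lee proved that their resilient linear classifier can lose two training examples for each one tampered with, and they expected more complex classifiers to do better. This paper determines how much better. Polynomial classifiers cannot lower the factor 2, whatever their degree. In dimension $d$ their factor is at least $2-1/d$, and the same holds for linear classifiers on any fixed, finite-dimensional, somewhere smooth feature map. Ensembles of $k$ linear classifiers do lower it, to exactly $1+1/k$. For decision trees with tests of degree $r$, depth $\Theta\big(\frac1{r\epsilon}+\log\frac1\epsilon\big)$ is necessary and sufficient for the factor $1+\epsilon$. The lower bounds are unconditional and hold even if the learner knows the attack budget. The matching algorithms do not use the budget.

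## 1 Introduction

Medical devices, vehicles and buildings are monitored by detectors learned from sensor logs. An attacker who controls part of a log can influence the detector [3]. A designer therefore needs to know how many errors each tampered record can cause, and which kind of classifier keeps that number small.

Park, Weimer and Lee [15] studied this question for linearly separable data, with a separate attack budget for each class. They proposed a majority 0-1 loss linear classifier and gave a tight bound on its worst-case error. Suppose the classes have equal size and a fraction $a<1/2$ of one class is tampered with. Their bound is then $2a$. One half comes from examples the attacker hid. The other half comes from untouched examples that the learner was misled into giving up.

The second half looks avoidable, since a non-linear classifier can hedge between several linear explanations of the data. The conclusions of [15] suggest preprocessing, hierarchical classifiers and neural networks as countermeasures, and leave their analysis open.

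We show that these options differ sharply. Two linear units reduce the factor from $2$ to $3/2$, but a polynomial classifier of any fixed degree does not reduce it at all. Degree becomes useful only when there are several tests. With $k$ tests and one class under attack, high degree lowers the excess over $1$ from $1/k$ to about $2^{-k}$.

The contributions are:

1. a lower bound of $2-1/d$ for polynomial classifiers and fixed feature maps;
2. the exact factor $1+1/k$ for ensembles of $k$ linear classifiers;
3. the trade-off between depth and degree for decision trees, up to absolute constants;
4. the sharp asymptotics $1+(1+o(1))2^{-k}$ for $k$ tests of high degree when one class is attacked.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 presents the lower bounds, Section 6 the algorithms, and Section 7 a worked example. Section 8 concludes. Complete proofs are in Appendix B.

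## 2 Related Work

This section covers models of corrupted training data (Section 2.1) and the sources of our techniques (Section 2.2).

### 2.1 Learning with Errors

Kearns and Li [11] analyzed malicious errors. Bshouty, Eiron and Kushilevitz [5] introduced nasty noise, in which the attacker also chooses which examples to replace. They showed that at rate $\eta$ the best overall error of a deterministic classifier is $2\eta$. Empirical risk minimization attains it, so in that model a richer deterministic classifier gains nothing.

Blanc [4] obtained the optimal errors of randomized classifiers. He used mixtures of majority votes and showed that mixtures of the concepts themselves do not suffice. Klivans et al. [12] made his fixed-distribution guarantee efficient given an optimization oracle.

These results concern one noise rate and the overall error. Our trade-offs concern deterministic classifiers, and they arise from the class-wise budgets and errors of [15], which is the closest earlier work.

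### 2.2 Polynomial Tests and Decision Lists

Minsky and Papert [13] and Sherstov [17] showed that low-degree polynomials cannot sign-represent the intersection of two halfspaces. Our target is a single halfspace, so representing it is never the obstacle.

Grigoriev, Karpinski and Smolensky [8] proved lower bounds for analytic decision trees by reducing the sign of a test to the sign of its leading term at specially chosen points. Lemmas 2 and 3 are a quantitative form of that idea. A learner chooses its tests after seeing the data, so we need one finite point set that works for all coefficients at once.

Our algorithms borrow four ideas:

- Improving a decision list by prepending a rule is due to Tosh and Hsu [19] and Globus-Harris, Kearns and Roth [7].
- Products of linear forms serve as parity tests in [8, 18].
- Random parities detect a nonzero vector, as in Razborov [16].
- Nisan [14] locates a first nonzero bit with the noisy binary search of Feige et al. [6].

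## 3 Setup for Resilient Binary Classification

This section fixes the classifiers (Section 3.1), the attacker (Section 3.2) and the metric (Section 3.3). The last two are those of [15].

We identify a classifier with the set of points it labels positive, and with that set's indicator function. We write $h^c$ for the complement and $\triangle$ for symmetric difference. For $z\in\{0,1\}^d$, $|z|$ is the number of ones. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th unit vector.

| symbol | description |
|---|---|
| $\hat D$, $\hat D_\alpha$ | clean and tampered training data |
| $N=(N^+,N^-)$ | class sizes |
| $\alpha=(\alpha^+,\alpha^-)$ | attack budget |
| $a$, $b$ | attack rates $\alpha^+/N^+$ and $\alpha^-/N^-$ |
| $P$, $Q$ | empirical distributions of the positives and negatives in $\hat D_\alpha$ |
| $W(h)$ | balanced risk $P(h^c)+Q(h)$ |

*Table 1: Notation.*

### 3.1 Non-Linear Binary Classification

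A *halfspace* is a set $\{\ell>0\}$ with $\ell$ affine, possibly constant. Training data consist of two nonempty multisets in $\mathbb R^d$, the positives and the negatives. As in [15], the clean data are separable: some halfspace contains every positive and no negative.

A vector space $F$ of real functions on $\mathbb R^d$ is *regular* if it is finite-dimensional and its members are $C^\infty$ on a common nonempty open set. Examples are polynomials of bounded degree, spans of saturated features, spans of finitely many Fourier or radial features, and the last layer of a frozen ReLU network. We consider four classes of classifiers:

- $\mathcal K_F$: the sets $\{f>0\}$ with $f\in F$.
- $\mathcal P_r$: the case of $\mathcal K_F$ in which $F$ is the polynomials of degree at most $r$.
- $\mathcal E_k$: arbitrary Boolean functions of at most $k$ halfspaces. These include weighted votes and all networks whose first layer has $k$ threshold units.
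- $\mathcal T_{k,r}$: binary decision trees of depth at most $k$ with tests $p(x)>0$, where $\deg p\le r$.

Throughout, $k,r\ge1$. A *classification algorithm* is a deterministic map from training data to a classifier, with no limit on running time.

### 3.2 Attacker Capabilities

**Definition 1 (bounded feature attack [15]).** $\hat D_\alpha$ results from a bounded feature attack on $\hat D$ if it is obtained by replacing at most $\alpha^+$ positive and at most $\alpha^-$ negative feature vectors with arbitrary vectors.

The attacker knows the data and the algorithm. The algorithm sees only $\hat D_\alpha$.

### 3.3 Resilience Metric

**Definition 2 (resilience metric [15]).** Let $\mathrm{err}^\pm(h)$ be the fractions of the positives and of the negatives of $\hat D$ that $h$ misclassifies. For an algorithm $A$,
$$V(A\mid N,\alpha)=\max_{\hat D,\hat D_\alpha}\ \max\big\{\mathrm{err}^+(A(\hat D_\alpha)),\ \mathrm{err}^-(A(\hat D_\alpha))\big\}.$$

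## 4 Problem Formulation

This section turns the metric into one number per class of classifiers: the error caused per unit of tampering.

**Problem (optimal amplification).** Given a class $\mathcal H$, find its *amplification factor*
$$\rho_d(\mathcal H)=\inf_A\ \sup_{N,\ \alpha\ne0}\frac{V(A\mid N,\alpha)}{a+b},\qquad \rho(\mathcal H)=\sup_d\rho_d(\mathcal H),$$
where $A$ ranges over algorithms on $\mathbb R^d$ with outputs in $\mathcal H$.

Restricting the supremum to one-sided attacks, $\alpha^-=0$, defines $\rho_d^+\le\rho_d$ and $\rho^+\le\rho$.

Every class has $\rho_d\ge1$, by the standard example of [5]. On a line, put $n-1$ positives at $1$, $n-1$ negatives at $-1$, and one of each at $0$. With $\alpha=(1,1)$, the clean data may have had two positives at $0$ or two negatives there. Either label for $0$ therefore risks an error of $2/n=a+b$. Linear classifiers attain the factor $2$ (Theorem 3 with $k=1$). We ask what it takes to move from $2$ towards $1$.

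## 5 Resilience of Traditional Non-Linear Classification

This section gives lower bounds for fixed feature maps (Section 5.1) and for ensembles and trees (Section 5.2). They depend only on the form of the output, so they cover every loss function and training method. Each construction uses a single budget, so knowing $\alpha$ does not help.

### 5.1 Classification with Fixed Features

**Theorem 1.** *Let $d\ge2$ and let $F$ be regular. There is a constant $M$ with the following property. Let $N^+=N^-=n\alpha^+$ for an integer $n>d$, and suppose $2a+M/\alpha^+<1$. Then every algorithm $A$ with outputs in $\mathcal K_F$ has*
$$V\big(A\mid N,(\alpha^+,0)\big)\ \ge\ \Big(2-\frac1d-2a-\frac M{\alpha^+}\Big)a .$$
*For $\mathcal P_r$ one can take $M=\binom{d+r}{d}$. Consequently $\rho_d^+(\mathcal K_F)\ge2-1/d$, and $\rho(\mathcal P_r)=2$ for every $r$.*

*Proof sketch.* The data lie on the corners of many boxes of very different shapes. On all but $M$ boxes one monomial dominates, so the classifier acts as a parity of the coordinate signs. A parity cannot hedge between the $d$ explanations $x_i>0$. See Section B.2.1. ∎

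For polynomials, $M$ is the number of coefficients. So at small attack rates, beating $2-1/d$ by a fixed amount requires a number of coefficients proportional to the number of tampered records.

### 5.2 Ensembles and Decision Trees

**Proposition 1.** *For $d\ge2$, $\rho_d^+(\mathcal E_k)\ge1+1/k$.*

*Proof sketch.* Alternate $k+1$ positives with groups of negatives along a parabola. Any one of these positives may be genuine, and $k$ lines cannot cut them all off. See Section B.2.2. ∎

**Theorem 2.** $\displaystyle\rho^+(\mathcal T_{k,r})\ge1+\max\Big\{\frac1{4kr},\,2^{-k}\Big\}$.

*Proof sketch.* On most boxes, the path followed by the negative corner evaluates at most $k$ parities of at most $r$ signs each. A whole subspace of corners follows that path, and we place positives so that every such subspace contains many of them. See Section B.2.3. ∎

## 6 Resilient Non-Linear Classification

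This section gives algorithms that match the lower bounds. A *move* replaces a classifier $h$ by $h\cup c$ or $h\cap c$, where $c$ is a halfspace. Its *gain* is the resulting decrease in $W$. Lemma 1 shows that a classifier admitting no move of large gain has error close to $a+b$ or below.

### 6.1 Resilience of Linear Cascades

Let $h_1$ be a halfspace minimizing $W$, and obtain $h_{j+1}$ from $h_j$ by a move of largest gain. The *cascade algorithm* returns the first $h_j$ whose best move gains at most $W(h_1)/k$.

**Theorem 3.** *The cascade algorithm has outputs in $\mathcal E_k$ and satisfies $V\le(1+1/k)(a+b)$ for all $d$, $N$ and $\alpha$. Hence $\rho_d(\mathcal E_k)=1+1/k$ for every $d\ge2$.*

*Proof sketch.* The first $k$ gains sum to at most $W(h_1)$. See Section B.2.4. ∎

In particular, $V<1$ whenever $a+b<k/(k+1)$. For $k\ge2$ this includes rates beyond the limit $1/2$ that [15] proves for its linear algorithms.

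### 6.2 Resilience of Polynomial Decision Trees

To match Theorem 2, one test of degree $r$ must do the work of about $r$ moves. The construction behind Theorem 1 shows that such a test cannot compute the union of $r$ halfspaces. It can compute a parity of them, and a random parity retains half of their total gain on average.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $r$ and $\epsilon\in(0,1]$, some algorithm with outputs in $\mathcal T_{k,r}$, where*
$$k\le\frac8{r\epsilon}+C\log\frac2\epsilon,$$
*satisfies $V\le(1+\epsilon)(a+b)$ for all $d$, $N$ and $\alpha$. Hence, for $\epsilon\le1/2$, the least $k$ with $\rho(\mathcal T_{k,r})\le1+\epsilon$ is*
$$\Theta\Big(\frac1{r\epsilon}+\log\frac1\epsilon\Big),$$
*with absolute implied constants.*

*Proof sketch.* Group the moves into blocks and guard each block with one parity test. A point that triggers a guard enters a shallow subtree that labels it, so each path pays for only one such subtree. See Section B.2.5. ∎

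Against one-sided attacks, the term $2^{-k}$ in Theorem 2 has the right leading constant.

**Theorem 5.** *Some algorithm that outputs a union of $k$ members of $\mathcal P_r$ satisfies $V\le\big(1+\frac1{2^k-1}+\frac1r\big)a$ whenever $\alpha^-=0$. Hence*
$$1+\frac1{2^k}\ \le\ \lim_{r\to\infty}\rho^+(\mathcal T_{k,r})\ \le\ 1+\frac1{2^k-1}.$$

*Proof sketch.* Keep one halfspace and $k-1$ parities. A new halfspace gives $k$ bits, and these can be compressed to $k-1$ parities by giving up only the lightest of the $2^k-1$ nonzero patterns. See Section B.2.6. ∎

## 7 Case Study

This section evaluates the bounds in one setting. The figures follow from the theorems and are not experimental.

**Worked example.** Take $d=10$ and $N^+=N^-=2{,}860{,}000$. Let the attacker replace 1% of the positives, so $\alpha=(28{,}600,\ 0)$. A cubic polynomial in ten variables has $M=286$ coefficients.

| approach | worst-case error $V$ | source |
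|---|---|---|
| majority 0-1 loss linear classifier | 2% | [15, Theorem 4] |
| cubic classifier, however trained | at least 1.87% | Theorem 1 |
| cascade of 2 halfspaces | at most 1.5% | Theorem 3 |
| cascade of 10 halfspaces | at most 1.1% | Theorem 3 |

*Table 2: Worst-case class error when 1% of one class is tampered with.*

Two halfspaces, with 22 coefficients between them, give a better guarantee than any method that outputs a cubic classifier.

**Comparison with [5].** When $a=b=\eta$, the benchmark $a+b$ is the familiar $2\eta$. A halfspace minimizing the larger of its two class errors on $\hat D_\alpha$ already attains it. Additional tests pay off when the classes may be attacked unequally, which is the case that [15] set out to model.

## 8 Conclusions

The factor 2 in the resilience bound of [15] can be brought arbitrarily close to 1, but only by classifiers that make several tests. We found the exact factor for one polynomial test and for $k$ linear tests, and the optimal tree depth up to constants for every degree.

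**Countermeasures.** The results favor cascading linear classifiers over adding fixed features. Three limits should be kept in mind.

- Theorems 1 and 2 use small attack rates and features that span many orders of magnitude. On data with a good margin, polynomials of modest degree can represent unions of a few halfspaces [2].
- Theorem 1 does not cover features chosen from the data, such as a Gaussian kernel centered at every training point.
- Finding a move is a weighted 0-1 loss problem. Like the integer program of [15], it is NP-hard in general [9].

**Future works.** It remains to close the gap between $2^{-k}$ and $1/(2^k-1)$, and to find the exact value of $\rho_d(\mathcal P_r)$ in fixed dimension. We also do not know whether the tests in Theorem 4 can be made non-adaptive, or whether Theorem 1 holds without smoothness.

# Appendices

## A Connection to Statistical Learning Theory

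The metric $V$ is measured on the clean training data, but the upper bounds also apply to fresh data. The classes $\mathcal E_k$ and $\mathcal T_{k,r}$ have a finite VC dimension $v$ that does not depend on $N$ [10]. Suppose each clean class is an i.i.d. sample. With probability $1-\delta$, every classifier in the class then has true class errors within $O\big(\sqrt{(v+\log(1/\delta))/N^\pm}\big)$ of $\mathrm{err}^\pm$ [1]. This bound is uniform, so it covers the output under any attack.

## B Proofs of Lemmas, Propositions, and Theorems

For the upper bounds, let $X$ be the finite set of points in $\hat D_\alpha$, and let $\mu=P+Q$. By Lemma 1, only the values of a classifier on $X$ matter, so we treat classifiers as subsets of $X$. The definitions give
$$|W(h)-W(g)|\le\mu(h\triangle g)\le W(h)+W(g).\tag{1}$$

On $X$, a halfspace or its complement can be written as $\{\ell>0\}$ with $\ell$ affine and nonzero at every point of $X$. A point lies in an odd number of such sets $\{\ell_j>0\}$, $j\in S$, exactly when $-\prod_{j\in S}(-\ell_j)>0$. Thus **a parity of $m$ halfspaces is a single test of degree at most $m$.**

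The proofs use one outside result.

**Noisy binary search [6].** Let $\delta\in(0,1/2)$. An unknown $j\in\{1,\dots,m\}$ can be found with probability at least $1-\delta$ using at most $O(\log(m/\delta))$ adaptive questions "is $j\le i$?", when each answer is wrong independently with probability $1/3$.

### B.1 Lemmas

**Lemma 1.** *Let $c$ be a halfspace separating the clean data. Then $W(c)\le a+b$, and every $h$ satisfies*
$$\mathrm{err}^+(h)\le a+P(c\setminus h),\qquad \mathrm{err}^-(h)\le b+Q(h\setminus c).$$
*If the moves from $h$ to $h\cup c$ and to $h\cap c$ each gain at most $\epsilon W(c)$, then both errors are at most $(1+\epsilon)(a+b)$.*

*Proof.* Untouched positives lie in $c$ and untouched negatives lie outside it. So $P(c^c)\le a$ and $Q(c)\le b$. A misclassified clean positive was either replaced, or is still present and lies in $c\setminus h$. The negatives are symmetric. This gives the displayed bounds.

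The gain of $h\cup c$ is $P(c\setminus h)-Q(c\setminus h)\ge P(c\setminus h)-b$. The gain of $h\cap c$ is $Q(h\setminus c)-P(h\setminus c)\ge Q(h\setminus c)-a$. Substituting gives the last claim. ∎

For the lower bounds, fix $d$ and $r$ and put $w_i=(r+1)^d+(r+1)^{i-1}$. For $z\in\{0,1\}^d$ and an integer *scale* $l\ge1$, define the point $x(z,l)$ by
$$x(z,l)_i=(2z_i-1)\,25^{-lw_i}.$$
A test *acts as a parity at scale $l$*, with support $S\subseteq\{1,\dots,d\}$, if its outcome at $x(z,l)$ depends only on $\sum_{i\in S}z_i \bmod 2$.

**Lemma 2.** *Let $p=\sum_\beta p_\beta x^\beta$ be a nonzero polynomial of degree at most $r$, and let $M=\binom{d+r}d$. At all but at most $M$ scales, one term of $p$ has absolute value at least twice the sum of the absolute values of the other terms. At those scales the test $p>0$ acts as a parity with support of size at most $r$.*

*Proof.* At scale $l$, the term $\beta$ has absolute value $25^{\phi_\beta(l)}$ for every $z$, where
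$$\phi_\beta(t)=\log_{25}|p_\beta|-t\langle w,\beta\rangle .$$
The integers $\langle w,\beta\rangle$ are distinct, because modulo $(r+1)^d$ their digits in base $r+1$ are the $\beta_i$. The upper envelope of these at most $M$ lines has fewer than $M$ breakpoints. Discard each $l$ for which $(l-\frac12,l+\frac12)$ contains a breakpoint. This discards fewer than $M$ scales.

For a remaining $l$, one line $\phi_\gamma$ is highest throughout $[l-\frac12,l+\frac12]$. For $\beta\ne\gamma$, the affine function $\phi_\gamma-\phi_\beta$ is nonnegative on this interval. Its value at $l$ is therefore at least $\frac12|\langle w,\beta-\gamma\rangle|$. Relative to the term $\gamma$, the other terms sum to at most
$$\sum_{\beta\ne\gamma}5^{-|\langle w,\beta-\gamma\rangle|}\le2\sum_{j\ge1}5^{-j}=\frac12 .$$
So $p(x(z,l))$ has the sign of $p_\gamma\prod_{i:\ \gamma_i\text{ odd}}(2z_i-1)$, and at most $r$ of the $\gamma_i$ are odd. ∎

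The zero polynomial gives a constant test, which acts as a parity with empty support.

**Lemma 3.** *For every regular $F$ there are $x_0$, $r$ and $l_0$ with the following property. For each $f\in F$, the test $f(x_0+\cdot)>0$ acts as a parity at all but at most $M=\binom{d+r}d$ of the scales $l\ge l_0$.*

*Proof.* Let $\psi$ be the vector of functions in a basis of $F$, smooth on the open set $O$. Choose $x_0\in O$ and multi-indices $\beta_1,\dots,\beta_q$ so that the vectors $\partial^{\beta_j}\psi(x_0)$ are linearly independent and $q$ is as large as possible. They remain independent on a closed ball $B\subset O$ centered at $x_0$. By maximality, every $\partial^\beta\psi$, including $\psi$ itself, is a linear combination of the $\partial^{\beta_j}\psi$ on $B$, with continuous coefficients.

For $f\in F$, the vector $(\partial^{\beta_j}f)_j$ therefore solves a homogeneous linear differential equation along each radius of $B$. If it vanishes at $x_0$, then it vanishes on $B$, and so does $f$.

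Take $m\ge1$ at least as large as every $|\beta_j|$. Let $\|f\|$ be the largest absolute value of a Taylor coefficient of $f$ at $x_0$ of order at most $m$. We have just shown that this is a norm on the finite-dimensional space $F|_B$.

Put $r=2m$, and let $p$ be the Taylor polynomial of $f(x_0+\cdot)$ of degree $r$. By Taylor's theorem and the equivalence of norms, there is a constant $C_F$, independent of $f$, such that
$$|f(x_0+x)-p(x)|\le C_F\|f\|\,\|x\|_\infty^{r+1}\qquad\text{whenever }x_0+x\in B.$$
Choose $l_0$ so that $C_F25^{-l_0w_1}<1/2$ and all points $x_0+x(z,l)$ with $l\ge l_0$ lie in $B$.

If $\|f\|=0$, the test is constant on $B$. Otherwise, since $w_1\le w_i\le2w_1$, the largest term of $p$ at scale $l$ is at least $\|f\|25^{-rlw_1}$ in absolute value. The remainder is at most $C_F\|f\|25^{-(r+1)lw_1}$, which for $l\ge l_0$ is less than half of that term. So at each such scale where Lemma 2 gives a dominant term, $f$ has the sign of that term. ∎

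**Lemma 4.** *Fix $L$ scales. Suppose $A$ outputs decision trees of depth at most $k$, and each of their tests acts as a parity with support of size at most $s$ at all but at most $M$ of these scales.*

*Let $\pi$ be a distribution on $\{0,1\}^d$ whose probabilities are multiples of $1/n$, with $\pi(z_i=0)=a>0$ for every $i$. Let $\lambda\in(0,1]$ satisfy*
$$\frac1d\sum_{z\in K}\pi(z)|z|\ \ge\ \lambda a\tag{2}$$
*for every subspace $K\subseteq\mathbb F_2^d$ defined by at most $k$ homogeneous equations in at most $s$ variables each.*

*Put $\delta=(2^k-1)M/L$ and assume $2a+\delta<1$. Then, for $N^+=N^-=nL$ and $\alpha=(anL,0)$,*
$$V(A\mid N,\alpha)\ge\big(1+\lambda(1-2a-\delta)\big)a .$$

*Proof.* Define $\hat D_\alpha$ as follows. At each of the $L$ scales, put $n$ negatives at $x(0,l)$, and put $n\pi(z)$ positives at $x(z,l)$ for each $z$. Let $h=A(\hat D_\alpha)$ and $c_i=\{x_i>0\}$.

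No negative lies in $c_i$, and exactly $anL$ positives lie outside it. Moving these positives to any point $y\in c_i$ gives separable data $\hat D(i,y)$. The data $\hat D_\alpha$ can be produced from $\hat D(i,y)$ within the budget.

The negatives are the same in all these data sets. So if $Q(h)\ge2a$, then $V\ge2a$ and we are done. Assume $Q(h)<2a$.

Call a scale $l$ *good* if $x(0,l)\notin h$ and every test of $h$ acts at scale $l$ as a parity with support of size at most $s$. The tree has at most $2^k-1$ tests, so at least $(1-2a-\delta)L$ scales are good.

At a good scale, follow the path of $x(0,l)$. Let $K_l$ be the subspace on which all parities along this path vanish. For $z\in K_l$, the point $x(z,l)$ follows the same path and is labeled negative. By (2),
$$\frac1d\sum_{i=1}^dP(c_i\setminus h)\ \ge\ \frac1L\sum_{l\text{ good}}\ \frac1d\sum_{z\in K_l}\pi(z)|z|\ \ge\ (1-2a-\delta)\lambda a>0 .$$
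Choose $i$ for which $P(c_i\setminus h)$ is at least this average, and choose $y\in c_i\setminus h$. On $\hat D(i,y)$ we have $\mathrm{err}^+(h)=a+P(c_i\setminus h)$. ∎

**Lemma 5.** *Let $c_1,\dots,c_m$ be halfspaces, let $R_j\in\{c_j,c_j^c\}$, and let $R=\bigcup_jR_j$. For $x\in R$, let $j(x)$ be the least index with $x\in R_j$. For each $\delta\in(0,1/2)$ there is a tree $T$, of depth $O(\log(m/\delta))$ and with tests of degree at most $m$, such that*
$$\mu\{x\in R:\ T(x)\ne c_{j(x)}(x)\}\le\delta\sum_jW(c_j).$$

*Proof.* Let $U$ be the set of points at which the $c_j$ do not all agree. A point of $U$ lies outside some $c_j$ and inside some $c_j$. Hence $\mu(U)\le\sum_jP(c_j^c)+\sum_jQ(c_j)=\sum_jW(c_j)$.

We build a random tree in two stages. First, test $\lceil\log_2(2/\delta)\rceil$ parities of the $c_j$, taken over independent uniformly random index sets of even size. If all are even, output $c_1(x)$. Outside $U$ this always happens, and the output is correct on $R\setminus U$. At a point of $U$ each parity is odd with probability $1/2$, so all are even with probability at most $\delta/2$.

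If some parity is odd, run noisy binary search for $j(x)$ with failure probability $\delta/2$. Output $c_j(x)$ for the index $j$ found. To answer "is $j(x)\le i$?", test the parity of the $R_j$ over a fresh uniformly random subset of $\{1,\dots,i\}$. If it is odd, answer yes. If it is even, answer yes with probability $1/3$.

A true "no" is reported wrongly with probability $1/3$. A true "yes" is reported wrongly with probability $\frac12\cdot\frac23=\frac13$. For each fixed $x\in R$, these errors are independent.

The random tree thus errs with probability at most $\delta$ at each point of $R\cap U$, and never on $R\setminus U$. Some fixing of its random choices has error mass at most $\delta\mu(U)$. ∎

### B.2 Proposition and Theorem Proofs

#### B.2.1 Theorem 1

A member of $\mathcal K_F$ is a tree of depth one. For polynomials, use Lemma 2. For general $F$, move the origin to $x_0$ and use Lemma 3, with scales $l\ge l_0$. In both cases Lemma 4 applies with $k=1$, $s=d$ and $L=\alpha^+$.

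Let $\pi(\mathbf 1-e_i)=1/n$ for each $i$, and let $\pi(\mathbf 1)=1-d/n\ge1/n$. Then $\pi(z_i=0)=1/n=a$.

Let $K=\{z:\sum_{i\in S}z_i=0\}$. If $|S|$ is even, then $\mathbf 1\in K$. If $|S|$ is odd, then $\mathbf 1-e_i\in K$ for each $i\in S$. Either way, (2) holds with $\lambda=1-1/d$. Lemma 4 gives
$$\frac Va\ge1+\Big(1-\frac1d\Big)\Big(1-2a-\frac M{\alpha^+}\Big)\ge2-\frac1d-2a-\frac M{\alpha^+}.$$
Letting $n,\alpha^+\to\infty$ yields $\rho^+_d(\mathcal K_F)\ge2-1/d$, and so $\rho(\mathcal P_r)\ge2$. The cascade algorithm with $k=1$ outputs a halfspace, so Theorem 3 gives $\rho(\mathcal P_r)\le2$. ∎

#### B.2.2 Proposition 1

It suffices to work in a plane. Let $u_j=(j,-j^2)$ for $1\le j\le2k+2$, and let $v=(0,(2k+2)^2)$. The tampered data have:

- $k+1$ negatives at each $u_j$ with $j$ even;
- one positive at each $u_j$ with $j$ odd;
- $k(k+1)$ positives at $v$.

Thus $N^\pm=(k+1)^2$. Take $\alpha=(k,0)$.

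The affine function $x_2+2jx_1-j^2+\frac12$ equals $\frac12-(i-j)^2$ at $u_i$, and it is positive at $v$. So for odd $j$, moving the other $k$ positives on the parabola to $u_j$ gives separable data $\hat D(j)$. The tampered data can be produced from $\hat D(j)$ within the budget.

Along the parabola, a halfspace is the positivity set of a polynomial of degree at most two. Its indicator therefore changes at most twice along $u_1,\dots,u_{2k+2}$. A member of $\mathcal E_k$ changes at most $2k$ times, but the labels change $2k+1$ times. So the output misclassifies some $u_j$.

If $j$ is even, it misclassifies $k+1$ negatives of $\hat D(1)$. If $j$ is odd, it misclassifies $k+1$ positives of $\hat D(j)$. In both cases $V\ge1/(k+1)=(1+1/k)a$. ∎

#### B.2.3 Theorem 2

We apply Lemmas 2 and 4 with $s=r$. Letting $n,L\to\infty$ below makes $a,\delta\to0$, and so gives $\rho_d^+(\mathcal T_{k,r})\ge1+\lambda$.

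*First bound.* Let $d=2kr$. Put $\pi(e_i)=1/n$ for each $i$, and put the remaining mass on $\mathbf 1$. Then $a=(d-1)/n$. The equations defining $K$ involve at most $kr=d/2$ variables, so $K$ contains at least $d/2$ unit vectors. The left side of (2) is at least $1/(2n)$. Hence (2) holds with $\lambda=\frac1{2(d-1)}>\frac1{4kr}$.

*Second bound.* Let $d>k$. Give every $z$ mass $1/n$, and add the remaining mass to $\mathbf 1$. Then $a=2^{d-1}/n$. Since $\dim K\ge d-k$, at least $d-k$ coordinates are not identically zero on $K$. Each of them equals one on half of $K$, so
$$\sum_{z\in K}|z|\ge(d-k)2^{d-k-1}.$$
Hence (2) holds with $\lambda=(1-k/d)2^{-k}$. Now let $d\to\infty$. ∎

#### B.2.4 Theorem 3

The gains $W(h_j)-W(h_{j+1})$ for $j=1,\dots,k$ sum to at most $W(h_1)$. So the algorithm returns some $h_j$ with $j\le k$, and this is a function of $j$ halfspaces. For every halfspace $c$, both moves from $h_j$ gain at most $W(h_1)/k\le W(c)/k$. Lemma 1 gives the bound on $V$, and Proposition 1 gives equality. ∎

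#### B.2.5 Theorem 4

Let $\omega$ be the least value of $W$ on a halfspace. If $\omega=0$, return a minimizer and apply Lemma 1. Otherwise put
$$s=\min\{r,\lceil1/\epsilon\rceil\},\qquad\delta=\frac{\epsilon^2}{32s}.$$
Call a move with halfspace $c$ *useful* if it gains more than $\frac\epsilon2W(c)$. A useful move gains more than $\epsilon\omega/2$. If it starts from a classifier with $W\le\omega$, it gains at most $\omega$, and so $W(c)<2\omega/\epsilon$.

**A round.** The algorithm maintains a tree $h$ with $W(h)\le\omega$. Initially $h$ is a minimizing halfspace. Starting from $h$, it makes useful moves until it has made $s$ of them or none is left. Let $g$ be the result, and let $c_1,\dots,c_m$ be the halfspaces used, *latest first*. If $m=0$, return $h$, which meets the condition of Lemma 1.

Put $R_j=c_j$ for a union move and $R_j=c_j^c$ for an intersection move. In the notation of Lemma 5, $g(x)=c_{j(x)}(x)$ on $R$, and $g=h$ outside $R$. That lemma gives a tree $T$, of depth $O(\log(2/\epsilon))$ and with tests of degree at most $s$, such that
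$$\mu\big(R\cap(T\triangle g)\big)\le\delta\cdot s\cdot\frac{2\omega}\epsilon=\frac{\epsilon\omega}{16}.\tag{3}$$

**Full rounds ($m=s$).** Let $g'$ equal $T$ on $R$ and $h$ elsewhere. By (1) and (3),
$$W(g')\le W(h)-\frac{s\epsilon\omega}2+\frac{\epsilon\omega}{16}\le W(h)-\frac{s\epsilon\omega}4 .$$
For $S\subseteq\{1,\dots,m\}$, let $h_S$ be the tree that tests the parity of the $R_j$ with $j\in S$. It continues with $T$ if the parity is odd, and with $h$ otherwise.

For uniformly random $S$, each point of $R$ goes to $T$ with probability exactly $1/2$, and no other point does. Since $W$ is a sum over points,
$$\mathbb E_S\,W(h_S)=\tfrac12\big(W(h)+W(g')\big)\le W(h)-\frac{s\epsilon\omega}8 .$$
Replace $h$ by the best $h_S$ and begin a new round. Since $W\ge0$, there are at most $8/(s\epsilon)\le8/(r\epsilon)+8$ full rounds.

**The last round ($0<m<s$).** Now $g$ admits no useful move. Test $t=\lceil\log_2(1/\delta)\rceil$ independent uniformly random parities of the $R_j$. Continue with $T$ if any of them is odd, and with $h$ otherwise. Call this tree $h^*$.

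A point at which $h^*$ differs from $g$ is either counted in (3), or lies in $R\cap(h\triangle g)$ and makes all $t$ parities even. By (1), points of the second kind have expected mass at most $2\omega\delta\le\epsilon\omega/16$. Fix the parities so that $\mu(h^*\triangle g)\le\epsilon\omega/8$, and return $h^*$.

**Resilience.** Taking a union or intersection with the same set cannot enlarge a symmetric difference. By (1), a move from $h^*$ with halfspace $c$ therefore gains at most
$$\frac\epsilon2W(c)+2\cdot\frac{\epsilon\omega}8\le\epsilon W(c).$$
Lemma 1 gives $V\le(1+\epsilon)(a+b)$.

**Depth.** A path makes at most $t$ tests from the last round and at most one test per full round. It then ends either in a single tree from Lemma 5 or in the initial halfspace. Its length is at most $8/(r\epsilon)+O(\log(2/\epsilon))$, and every test has degree at most $r$.

Conversely, if $\rho(\mathcal T_{k,r})\le1+\epsilon$, then Theorem 2 gives $k\ge\max\{1/(4r\epsilon),\ \log_2(1/\epsilon)\}$. ∎

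#### B.2.6 Theorem 5

Call a halfspace $c$ *pure* if $Q(c)=0$. When $\alpha^-=0$, any halfspace separating the clean data is pure. Let $c_0$ be a pure halfspace minimizing $\omega=P(c_0^c)$. Then $\omega\le a$.

The algorithm maintains $h=c_0\cup g_1\cup\dots\cup g_{k-1}$, where each $g_i$ is a parity of pure halfspaces. Initially every $g_i$ is empty. A negative lies in no pure halfspace, so $Q(h)=0$ throughout.

Suppose some pure $c$ has
$$P(c\setminus h)>\frac\omega{2^k-1}+\frac\omega r.\tag{4}$$
Define $u(x)=(g_1(x),\dots,g_{k-1}(x),c(x))\in\mathbb F_2^k$ and $\nu(y)=P\{x\notin c_0:u(x)=y\}$. The masses $\nu(y)$ sum to $\omega$, so some $y\ne0$ has $\nu(y)\le\omega/(2^k-1)$.

Take a linear map $\Lambda:\mathbb F_2^k\to\mathbb F_2^{k-1}$ with kernel $\{0,y\}$, and replace the $g_i$ by the coordinates of $\Lambda u(x)$. These are again parities of the pure halfspaces used so far. The mass $P(h^c)$ changes from $\nu(0)+P(c\setminus h)$ to $\nu(0)+\nu(y)$. By (4), it falls by more than $\omega/r$.

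Since $P(h^c)$ starts at $\omega$, there are fewer than $r$ updates. Each introduces one halfspace, so every $g_i$ is a test of degree at most $r$. At the end no pure halfspace satisfies (4). Lemma 1 then gives
$$\mathrm{err}^-(h)=0,\qquad\mathrm{err}^+(h)\le\Big(1+\frac1{2^k-1}+\frac1r\Big)a .$$
A union of $k$ tests is a tree of depth $k$, and $\rho^+(\mathcal T_{k,r})$ is nonincreasing in $r$. The bounds on the limit follow from this and Theorem 2. ∎
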